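\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{Exact Tracking Error Bounds for Inexact Online Optimization Methods:\\ A Short Proof via Euclidean Geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Syed, Dall'Anese and Hu bounded the tracking error of six inexact online optimization schemes by sequential semidefinite programs (SDPs), and their main result gives the optimal values of these programs in closed form. We give a short, self-contained proof for all six programs. One separation argument shows that each value is the largest squared length of a sum of constrained vectors. This length is then found from the triangle inequality and its equality case, together with one derivative when the error is relative. No Schur complement is taken and no multiplier is computed. Five of the formulas are proved as stated, under the same or weaker stepsize conditions. The sixth, for the proximal method, is false as printed because two parameters are interchanged. We give a counterexample and prove the correct formula.
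\end{abstract}

\section{Introduction}

Many convergence proofs for first-order methods are weighted sums of quadratic inequalities, and the search for the best weights is a small semidefinite program (SDP)~\cite{LRP}. When the oracle is noisy, the best weights depend on the current error, so one solves a new SDP at every step~\cite{HSL}. Syed, Dall'Anese and Hu~\cite{SDH} carried this idea over to online optimization, where the minimizer moves while the algorithm runs. Their main result is the exact value of the resulting sequential SDP. It is stated as six theorems, one for each oracle model \cite[Theorems 3.2, 3.4, 3.6, 4.2, 4.4 and 5.2]{SDH}.

As an example, take the inexact online gradient descent (OGD) method
\begin{equation}\label{eq:ogd}
x_{t+1}=x_t-\alpha_t\bigl(\nabla f_t(x_t)+v_t\bigr).
\end{equation}
If an exact gradient step contracts the distance to the minimizer $x_t^*$ by a factor $\mu_t$, if $\norm{v_t}\le c_t$, and if the minimizer moves by at most $\sigma_t$, then
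\[
\norm{x_{t+1}-x_{t+1}^*}\le\mu_t\norm{x_t-x_t^*}+\alpha_tc_t+\sigma_t .
\]
This estimate alone does not solve the SDP. One must show that the SDP certifies it and certifies nothing better. In \cite{SDH} this is done model by model, using repeated Schur complements, nonlinear changes of variables, and minimizations nested up to six deep. We show instead, once for all models, that the SDP computes the greatest possible length of the next error vector. The triangle inequality and its equality case then settle both directions together. The paper makes three contributions.
\begin{enumerate}
\item We derive all six SDP values from one duality statement (Proposition~\ref{prop:dual}) and two facts about a pair of vectors (Lemmas~\ref{lem:sector} and~\ref{lem:mono}). The only outside result needed is the separating hyperplane theorem.
\item We reduce the hardest case, that of relative error, to a maximization over the length of the gradient. Its three stepsize regimes say whether the maximum is at the left end, in the interior, or at the right end of an interval.
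\item We correct the formula for the inexact proximal OGD (IP-OGD) method in \cite[Theorem~5.2]{SDH}; see Remark~\ref{rem:error}.
\end{enumerate}
\emph{Related work.}
The proofs in \cite{SDH} are the only ones we know for these six values, but several of our ingredients are known. Reading the dual variable of an SDP as a Gram matrix is the basis of performance estimation~\cite{DT,THG}, and Proposition~\ref{prop:dual} is a standard form of SDP duality, which we prove in full. The link between that viewpoint and quadratic constraints is developed in \cite{TVL} and is mentioned in \cite{SDH} as a direction for further work. Adding the drift to a contraction estimate is the usual route to tracking bounds~\cite{MBD,DBTR}, and planar pictures of a gradient step are used systematically in the theory of scaled relative graphs~\cite{RHY}. For a fixed objective with relative error, the rate in the first regime is due to de Klerk, Glineur and Taylor~\cite{dKGT}. Gannot~\cite{Gannot} obtained all three regimes by frequency-domain methods, along with their optimality over one step. The upper bound in Lemma~\ref{lem:mono} appears, as a feasible point of an SDP, in \cite{HSL}. More recently, Zhao~\cite{Zhao} found a planar worst case for relative error under a different performance measure, and Berg Thomsen et al.~\cite{BT} simplified other SDP-based proofs by making the multipliers sparse. What we add is the direct evaluation of the six programs on the Gram side. Unlike the calculations in \cite{SDH}, it does not exhibit the multipliers, which the theorems do not require.

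\subsection{Notation}
We write $A\preceq B$ when $B-A$ is positive semidefinite. For $0<m\le L$, the \emph{sector constraint} on a pair of vectors $(\xi,g)$ is
\begin{equation}\label{eq:sector}
\norm{g}^2+mL\norm{\xi}^2\le(m+L)\ip{\xi}{g}.
\end{equation}
The class $\mathcal S(m,L)$ consists of the differentiable $f:\R^p\to\R$ with a unique minimizer $x^*$ such that $(x-x^*,\nabla f(x))$ satisfies \eqref{eq:sector} for every $x$. The class $\mathcal F(m,L)$ consists of the $m$-strongly convex functions with $L$-Lipschitz gradient. For these, every pair $(x-x',\nabla f(x)-\nabla f(x'))$ satisfies \eqref{eq:sector} \cite[Theorem~2.1.12]{Nesterov}.

\subsection{Problem setting}
At time $t$ the problem has a solution $x_t^*$ and constants $0<m_t\le L_t$, and the algorithm uses a stepsize $\alpha_t\ge0$. The solution drifts subject to $\norm{x_{t+1}^*-x_t^*}\le\sigma_t$. All parameters may depend on $t$, and all error levels are nonnegative. Since we treat one step at a time, we usually drop the index $t$, and we put
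\[
\xi=x_t-x_t^*,\qquad y=x_{t+1}-x_{t+1}^*,\qquad e=x_t^*-x_{t+1}^*,
\]
\[
\eta=\frac{2}{m+L},\qquad \mu=\max\{|1-\alpha m|,\,|1-\alpha L|\}.
\]
Thus $1/L\le\eta\le1/m$. Also $\mu=1-\alpha m$ for $\alpha\le\eta$ and $\mu=\alpha L-1$ for $\alpha\ge\eta$, as in \cite{SDH}.

\section{Preliminaries: A geometric form of the sequential SDP}

One step of an algorithm is described by a tuple of vectors $z=(z_1,\dots,z_n)$ with $z_1=\xi$. The next error is a linear combination $y=\sum_ib_iz_i$, and the tuple obeys quadratic constraints
\begin{equation}\label{eq:qc}
\sum_{i,k}(X_j)_{ik}\ip{z_i}{z_k}\le\Lambda_j,\qquad j=0,\dots,J,
\end{equation}
with $X_j$ symmetric and $\Lambda_j\ge0$. Constraint $0$ is always $\norm{\xi}^2\le U$. The sequential SDP is the recursion $\hat U_{t+1}=\Phi(\hat U_t)$, started at $\hat U_0=\norm{x_0-x_0^*}^2$, where $\Phi$ is formed from the data at time $t$:
\begin{equation}\label{eq:sdp}
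\Phi(U)=\inf\Bigl\{\sum_{j=0}^J\lambda_j\Lambda_j\;:\;\lambda_j\ge0,\quad bb^T\preceq\sum_{j=0}^J\lambda_jX_j\Bigr\}.
\end{equation}
With $\lambda_0=\rho_t^2$ and $b^T=[\,1\;\;B_t\,]$, this is the program in \cite[(7) and (11)]{SDH}. We write an infimum because it need not be attained, for instance when $\sigma=0$. An equality constraint counts as two opposite inequalities, which amounts to a multiplier of arbitrary sign. Multiplying a constraint by a positive number does not change $\Phi$. We may therefore specify each program by listing $y$ and the constraints.

Call a tuple of $n$ vectors in $\R^n$ \emph{admissible} if it satisfies \eqref{eq:qc}.

\begin{proposition}\label{prop:dual}
If the admissible tuples form a bounded set, then $\sqrt{\Phi(U)}$ is the maximum of $\norm{y}$ over this set.
\end{proposition}

\begin{proof}
The set is compact and contains $0$, so $\norm y^2$ has a maximum $V$ on it. If $Z$ is the Gram matrix of a tuple, then \eqref{eq:qc} reads $\tr(X_jZ)\le\Lambda_j$, and $\norm y^2=b^TZb$. Every $Z\succeq0$ is such a Gram matrix. For an admissible tuple and a feasible $\lambda$,
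\begin{equation}\label{eq:weak}
\norm y^2\le\sum_j\lambda_j\tr(X_jZ)\le\sum_j\lambda_j\Lambda_j ,
\end{equation}
so $V\le\Phi(U)$.

Now fix $\gamma>V$, and consider the compact convex set of vectors
\[
\Bigl(\bigl(\tr(X_jZ)-\tau\Lambda_j\bigr)_{j=0}^J,\ \ \tau\gamma-b^TZb\Bigr),\qquad Z\succeq0,\quad\tau\ge0,\quad\tr Z+\tau=1 .
\]
None of them lies in the nonpositive orthant. Otherwise, if $\tau>0$, the matrix $Z/\tau$ would give an admissible tuple with $\norm y^2\ge\gamma$; and if $\tau=0$, every positive multiple of $Z\ne0$ would give an admissible tuple. Strict separation from the orthant yields $\lambda_j,\theta\ge0$ such that
\[
\sum_j\lambda_j\bigl(\tr(X_jZ)-\tau\Lambda_j\bigr)+\theta\bigl(\tau\gamma-b^TZb\bigr)>0\quad\text{for all such }(Z,\tau).
\]
Taking $Z=0$ gives $\theta\gamma>\sum_j\lambda_j\Lambda_j\ge0$, so we may rescale to $\theta=1$. Taking $\tau=0$ then shows that $\lambda$ is feasible in \eqref{eq:sdp}. Hence $\Phi(U)<\gamma$.
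\end{proof}

Inequality \eqref{eq:weak} holds in any real inner product space, including that of random vectors with inner product $\E\ip{\cdot}{\cdot}$. So if an algorithm obeys constraints $1,\dots,J$ in expectation at each step, induction gives the tracking bound $\E\norm{x_t-x_t^*}^2\le\hat U_t$.

In every program below, $n\ge3$ and a constraint bounds $\norm g^2$ by an affine function of $\norm g$ once $\xi$ is bounded. This bounds $g$, and the remaining vectors are bounded directly by their constraints. The one exception is the vector $r$ of Section~\ref{sec:prox}, which is handled there. Proposition~\ref{prop:dual} therefore applies throughout. To compute the maxima we use the triangle inequality with its equality case:
\begin{equation}\label{eq:tri}
\max_{\norm w\le\ell}\norm{u+w}=\norm u+\ell .
\end{equation}

\section{Exact bounds for inexact OGD}

The three programs of this section share the tuple $(\xi,g,e,v)$, where $g$ is the exact oracle value and $v$ is its error. They also share the relations
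\begin{equation}\label{eq:common}
y=\xi-\alpha g+e-\alpha v,\qquad\norm e^2\le\sigma^2,\qquad\norm v^2-\delta^2\norm g^2\le c^2 .
\end{equation}
Their other constraints involve only $(\xi,g)$. We apply Proposition~\ref{prop:dual} and maximize over $e$ and $v$ by \eqref{eq:tri}, which gives
\begin{equation}\label{eq:key}
\sqrt{\Phi(U)}=\sigma+\max_{(\xi,g)}\Bigl(\norm{\xi-\alpha g}+\alpha\sqrt{c^2+\delta^2\norm g^2}\Bigr).
\end{equation}

\subsection{Analysis under absolute error}\label{sec:abs}
Consider \eqref{eq:ogd} with $f_t\in\mathcal S(m,L)$, $g=\nabla f_t(x_t)$ and $\norm v\le c$. The constraints are \eqref{eq:sector} and \eqref{eq:common} with $\delta=0$. Written out, with \eqref{eq:sector} multiplied by $2$, the matrix inequality in \eqref{eq:sdp} is that of \cite[Lemma~3.1]{SDH}:
\[
\begin{bmatrix}
1-\lambda_0-2\lambda_1mL&\lambda_1(m+L)-\alpha&1&-\alpha\\
\lambda_1(m+L)-\alpha&\alpha^2-2\lambda_1&-\alpha&\alpha^2\\
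1&-\alpha&1-\lambda_2&-\alpha\\
-\alpha&\alpha^2&-\alpha&\alpha^2-\lambda_3
\end{bmatrix}\preceq0 .
\]
By \eqref{eq:key}, we need only understand the pair $(\xi,g)$.

\begin{lemma}\label{lem:sector}
Let $\norm\xi=1$. The lengths $s$ of the vectors $g$ satisfying \eqref{eq:sector} fill the interval $[m,L]$. Among those of length $s$, the maximum of $\norm{\xi-\alpha g}$ is
\[
R(s)=\sqrt{1-\alpha\eta mL-\alpha(\eta-\alpha)s^2}.
\]
Moreover $R(m)=|1-\alpha m|$, $R(L)=|1-\alpha L|$ and $\max_{[m,L]}R=\mu$.
\end{lemma}

\begin{proof}
As a vector $g$ of length $s$ turns in a plane containing $\xi$, the product $\ip\xi g$ covers $[-s,s]$. Constraint \eqref{eq:sector} requires $\ip\xi g\ge(s^2+mL)/(m+L)$. This is possible exactly when $(s-m)(s-L)\le0$, and then equality can occur. Substituting into $\norm{\xi-\alpha g}^2=1-2\alpha\ip\xi g+\alpha^2s^2$ gives $R(s)^2$. At $s=m$ and $s=L$ we have $g=s\xi$, and $R$ is monotone in between.
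\end{proof}

The sector constraint is homogeneous and forces $g=0$ when $\xi=0$. Hence, over the pairs satisfying \eqref{eq:sector} and $\norm\xi^2\le U$, we have for every $\delta\ge0$
\begin{equation}\label{eq:hom}
\max\bigl(\norm{\xi-\alpha g}+\alpha\delta\norm g\bigr)=\sqrt U\max_{m\le s\le L}\bigl(R(s)+\alpha\delta s\bigr).
\end{equation}
For $\delta=0$ the right side is $\mu\sqrt U$.

\begin{theorem}[{\cite[Theorem 3.2]{SDH}}]\label{th:abs}
For every $\alpha\ge0$, the absolute error program satisfies
\[
\hat U_{t+1}=\Bigl(\mu\sqrt{\hat U_t}+\sigma+\alpha c\Bigr)^2 .
\]
\end{theorem}

\begin{proof}
Set $\delta=0$ in \eqref{eq:key} and \eqref{eq:hom}.
\end{proof}

\subsection{Analysis under relative error}
Suppose instead that $\norm v\le\delta\norm g$. The constraints are now \eqref{eq:sector} and \eqref{eq:common} with $c=0$, which gives the program of \cite[Lemma~3.3]{SDH}. For $0\le\delta<\eta m$, put
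\[
\alpha_-=\frac{\eta-\delta/m}{1-\delta},\qquad\alpha_+=\frac{\eta+\delta/L}{1+\delta},
\]
\begin{equation}\label{eq:rho}
\hat\rho=\begin{cases}
1-\alpha m(1-\delta)&\text{if }0\le\alpha\le\alpha_-,\\[3pt]
\sqrt{(1-\alpha\eta mL)\Bigl(1+\dfrac{\alpha\delta^2}{\eta-\alpha}\Bigr)}&\text{if }\alpha_-\le\alpha\le\alpha_+\text{ and }\alpha\ne\eta,\\[9pt]
(1+\delta)\alpha L-1&\text{if }\alpha\ge\alpha_+ .
\end{cases}
\end{equation}
Since $\delta<1$ and $1/L\le\eta\le1/m$, we have $\alpha_-\le\eta$ and $1/L\le\alpha_+\le\eta$. In particular, the last branch covers $\alpha=\eta$. The product under the root expands to the expression used in \cite{SDH},
\[
1-\frac{2\alpha mL}{m+L}+\frac{\alpha\delta^2(m+L-2\alpha mL)}{2-\alpha(m+L)} .
\]

\begin{lemma}\label{lem:scalar}
The maximum of $\varphi(s)=R(s)+\alpha\delta s$ on $[m,L]$ is $\hat\rho$.
\end{lemma}

\begin{proof}
The first branch of \eqref{eq:rho} equals $\varphi(m)$ and the last equals $\varphi(L)$. If $\alpha>\eta$, only the last branch applies, and $\varphi$ is increasing, as required.

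Let $\alpha\le\eta$. On $(m,L)$ we have $R>0$, since $R^2$ is affine in $s^2$, nonnegative at $L$, and positive at $m$ when $m<L$. There
\[
\varphi'=\alpha D/R,\qquad\text{where}\quad D(s)=\delta R(s)-(\eta-\alpha)s .
\]
The function $D$ is nonincreasing, and
\[
D(m)=(1-\delta)m(\alpha-\alpha_-),\qquad D(L)=(1+\delta)L(\alpha-\alpha_+)\quad\text{if }\alpha\ge1/L .
\]
If $\alpha<1/L$, then $D(L)\le(\delta-1)(1-\alpha L)<0$, so $D(L)$ again has the sign of $\alpha-\alpha_+$. Thus $\varphi$ is largest at $m$ if $\alpha\le\alpha_-$, at $L$ if $\alpha\ge\alpha_+$, and at a zero $s$ of $D$ if $\alpha_-\le\alpha\le\alpha_+$.

In the last case, for $\alpha\ne\eta$, put $\kappa=1+\alpha\delta^2/(\eta-\alpha)$. Substituting $s=\delta R/(\eta-\alpha)$ gives
\[
\varphi(s)=\kappa R,\qquad1-\alpha\eta mL=R^2+\alpha(\eta-\alpha)s^2=\kappa R^2 .
\]
Hence $\varphi(s)^2=\kappa(1-\alpha\eta mL)$.
\end{proof}

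\begin{theorem}[{\cite[Theorem 3.4]{SDH}}]\label{th:rel}
For every $\alpha\ge0$ and $0\le\delta<2m/(m+L)$, the relative error program satisfies
\[
\hat U_{t+1}=\Bigl(\hat\rho\sqrt{\hat U_t}+\sigma\Bigr)^2 .
\]
\end{theorem}

\begin{proof}
Set $c=0$ in \eqref{eq:key}, and apply \eqref{eq:hom} and Lemma~\ref{lem:scalar}.
\end{proof}

\begin{remark}[The bounds are attained]
The maximizers behind Theorems~\ref{th:abs} and~\ref{th:rel} can be chosen in any plane containing a given $\xi$ of length $\sqrt U$. They satisfy \eqref{eq:sector} with equality, that is, $g-m\xi\perp g-L\xi$. Let $P$ be the orthogonal projection onto the span of $g-m\xi$. Then $H=mI+(L-m)P$ satisfies $H\xi=g$. So the step is realized by $f_t(x)=\frac12\ip{x-x_t^*}{H(x-x_t^*)}$ and $x_{t+1}^*=x_t^*-e$. By induction, for $p\ge2$ there is a single run on quadratics in $\mathcal F(m_t,L_t)$ with $\norm{x_t-x_t^*}^2=\hat U_t$ for all $t$.
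\end{remark}

\subsection{Analysis for variational inequalities}
Replace $\nabla f_t$ in \eqref{eq:ogd} by an $m$-strongly monotone, $L$-Lipschitz map $F_t$ with $F_t(x_t^*)=0$. Let $g=F_t(x_t)$, and allow $\norm v^2\le\delta^2\norm g^2+c^2$. The program of \cite[Lemma~3.5]{SDH} consists of \eqref{eq:common} and the two constraints
\begin{equation}\label{eq:mono}
\ip\xi g\ge m\norm\xi^2,\qquad\norm g^2\le a\norm\xi^2+2\beta\ip\xi g+2G^2
\end{equation}
with $(a,\beta,G)=(L^2,0,0)$. The general form will be used again in Section~\ref{sec:sum}.

\begin{lemma}\label{lem:mono}
Suppose that $\alpha\beta\le1$ and $\tilde m:=a+2m\beta\ge m^2$. Over the pairs satisfying \eqref{eq:mono} and $\norm\xi^2\le U$,
\[
\max\norm{\xi-\alpha g}^2=(1-2\alpha m+\alpha^2\tilde m)U+2\alpha^2G^2 .
\]
Some maximizer has $\norm g^2=\tilde mU+2G^2$.
\end{lemma}

\begin{proof}
Using the second constraint and then the first,
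\begin{align*}
\norm{\xi-\alpha g}^2&\le(1+\alpha^2a)\norm\xi^2-2\alpha(1-\alpha\beta)\ip\xi g+2\alpha^2G^2\\
&\le(1-2\alpha m+\alpha^2\tilde m)\norm\xi^2+2\alpha^2G^2 .
\end{align*}
The last coefficient of $\norm\xi^2$ is at least $(1-\alpha m)^2\ge0$, so $\norm\xi^2$ may be replaced by $U$. All three constraints are equalities when $\norm\xi^2=U$ and $g=m\xi+w$, where $w\perp\xi$ and $\norm w^2=(\tilde m-m^2)U+2G^2$.
\end{proof}

\begin{theorem}[{\cite[Theorem 3.6]{SDH}}]
For all $\alpha,\delta\ge0$, the variational inequality program satisfies
\[
\hat U_{t+1}=\Bigl(\sqrt{(1-2\alpha m+\alpha^2L^2)\hat U_t}+\alpha\sqrt{c^2+\delta^2L^2\hat U_t}+\sigma\Bigr)^2 .
\]
\end{theorem}

\begin{proof}
Here $\tilde m=L^2$. The maximizer in Lemma~\ref{lem:mono} has $\norm g^2=L^2U$, the largest value allowed. It therefore maximizes both terms in \eqref{eq:key} at once.
\end{proof}

\section{Exact bounds for online stochastic gradient methods}

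For stochastic methods the constraints hold in expectation. The program still has the form \eqref{eq:sdp}, so Proposition~\ref{prop:dual} evaluates it with deterministic vectors.

\subsection{Analysis under additive IID noise}
In the setting of Section~\ref{sec:abs}, let the errors $v_t$ be independent, with mean zero and $\E\norm{v_t}^2\le c^2$. Then $v$ is uncorrelated with $\xi$, $g$ and $e$. Accordingly, the program of \cite[Lemma~4.1]{SDH} is the absolute error program with the extra constraints
\[
\ip v\xi=\ip vg=\ip ve=0 .
\]

\begin{theorem}[{\cite[Theorem 4.2]{SDH}}]
For every $\alpha\ge0$, the additive noise program satisfies
\[
\hat U_{t+1}=\Bigl(\mu\sqrt{\hat U_t}+\sigma\Bigr)^2+\alpha^2c^2 .
\]
\end{theorem}

\begin{proof}
Orthogonality gives $\norm y^2=\norm{\xi-\alpha g+e}^2+\alpha^2\norm v^2$. By \eqref{eq:tri} and \eqref{eq:hom}, the first term has maximum $(\mu\sqrt U+\sigma)^2$. Whatever $\xi,g,e\in\R^4$ are, some $v$ of length $c$ is orthogonal to all three.
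\end{proof}

\subsection{Analysis for finite sums}\label{sec:sum}
Let $f_t=\frac1N\sum_{i=1}^Nf_t^{(i)}$ be $m$-strongly convex. The method steps along $g=\nabla f_t^{(i)}(x_t)$ for a fresh, uniformly random index $i$. The program of \cite[Lemma~4.3]{SDH} has $y=\xi-\alpha g+e$, with the constraints $\norm e^2\le\sigma^2$ and \eqref{eq:mono}. Here\footnote{In \cite{SDH} this average is named $G_t$, but it enters the program as $G_t^2$. We follow the convention of \cite{HSL}.} $G^2=\frac1N\sum_i\norm{\nabla f_t^{(i)}(x_t^*)}^2$, and $(a,\beta)$ depends on what is known about the summands:
\[
\begin{array}{l|ccc}
\text{each }f_t^{(i)}\text{ is}&a&\beta&\tilde m=a+2m\beta\\\hline
L\text{-smooth}&2L^2&0&2L^2\\
L\text{-smooth and convex}&0&L&2mL\\
\text{in }\mathcal F(m,L)&-2mL&m+L&2m^2
\end{array}
\]
The method does obey \eqref{eq:mono} in expectation~\cite{HSL}. The first constraint follows from strong convexity. For the second, put $\Delta=g-\nabla f_t^{(i)}(x_t^*)$. Then $\E\norm g^2\le2\E\norm\Delta^2+2G^2$ and $\E\ip\xi\Delta=\E\ip\xi g$. Finally, $2\norm\Delta^2\le a\norm\xi^2+2\beta\ip\xi\Delta$ is, in the three rows respectively, the Lipschitz bound, cocoercivity \cite[Theorem~2.1.5]{Nesterov}, and \eqref{eq:sector}.

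\begin{theorem}[{\cite[Theorem 4.4]{SDH}}]
If $\alpha\ge0$ and $\alpha\beta\le1$, the finite-sum program satisfies
\[
\hat U_{t+1}=\Bigl(\sqrt{(1-2\alpha m+\alpha^2\tilde m)\hat U_t+2\alpha^2G^2}+\sigma\Bigr)^2 .
\]
\end{theorem}

\begin{proof}
Every row has $\tilde m\ge m^2$. Apply Lemma~\ref{lem:mono}, and maximize over $e$ by \eqref{eq:tri}.
\end{proof}

The stepsize limits in \cite{SDH} for the three rows are $m/L^2$, $1/L$ and $1/(m+L)$. Each implies $\alpha\beta\le1$.

\section{Exact bounds for inexact proximal OGD}\label{sec:prox}

Let $x_t^*$ minimize $f_t+\psi_t$, where $f_t\in\mathcal F(m,L)$ and $\psi_t$ is convex and $L_\psi$-Lipschitz. (In \cite{SDH}, $\psi_t$ and $L_\psi$ are called $g_t$ and $L_g$.) For $\alpha>0$ and $\E\norm v^2\le c^2$, the IP-OGD method~\cite{DBTR} is
\[
x_{t+1}=\argmin_x\Bigl\{\psi_t(x)+\frac1{2\alpha}\norm{x-x_t+\alpha(\nabla f_t(x_t)+v)}^2\Bigr\}.
\]
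Thus $x_{t+1}=x_t-\alpha(\nabla f_t(x_t)+v+q)$ for some $q\in\partial\psi_t(x_{t+1})$. Let $q^*=-\nabla f_t(x_t^*)\in\partial\psi_t(x_t^*)$, and pick $q'\in\partial\psi_t(x_{t+1}^*)$. With $g=\nabla f_t(x_t)-\nabla f_t(x_t^*)$, $r=q-q'$ and $d=q'-q^*$, we get
\[
y=\xi-\alpha(g+r+d+v)+e .
\]
The program of \cite[Lemma~5.1]{SDH} imposes \eqref{eq:sector} and
\[
\norm e^2\le\sigma^2,\qquad\norm v^2\le c^2,\qquad\norm d^2\le4L_\psi^2,\qquad\ip ry\ge0 .
\]
The last two constraints express that $\partial\psi_t$ is bounded by $L_\psi$ and monotone.

\begin{theorem}[{\cite[Theorem 5.2]{SDH}, corrected}]\label{th:prox}
For every $\alpha>0$, the IP-OGD program satisfies
\[
\hat U_{t+1}=\Bigl(\mu\sqrt{\hat U_t}+\sigma+\alpha c+2\alpha L_\psi\Bigr)^2 .
\]
\end{theorem}

\begin{proof}
The vector $w=y+\alpha r=\xi-\alpha(g+d+v)+e$ does not involve $r$. Since $\ip ry\ge0$, we have $\norm w^2\ge\norm y^2+\alpha^2\norm r^2$. This bounds $r$, so Proposition~\ref{prop:dual} applies. It also gives $\norm y\le\norm w$, with equality for the choice $r=0$, which is always allowed. By \eqref{eq:tri} and \eqref{eq:hom}, the maximum of $\norm w$ is $\mu\sqrt U+\sigma+\alpha c+2\alpha L_\psi$.
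\end{proof}

\begin{remark}[The printed formula]\label{rem:error}
The statement in \cite{SDH} has $\alpha\sigma+c$ in place of $\sigma+\alpha c$. The two agree only when $\alpha=1$ or $\sigma=c$, and the printed version is not in general a bound on the tracking error. Take $f_t(x)=\frac12(x-t)^2$, $\psi_t=0$, $v_t=0$, $x_0=0$ and $\alpha=\frac12$, so that $\sigma=1$ and $c=L_\psi=\hat U_0=0$. Then $x_1=0$ and $|x_1-x_1^*|^2=1$. The printed formula gives $\hat U_1=\frac14$, while Theorem~\ref{th:prox} gives $\hat U_1=1$. The same interchange should be made in the IP-OGD regret bound of \cite[Section~6]{SDH}, which is obtained by summing this recursion.
\end{remark}

\section{Conclusion}
Each sequential SDP of \cite{SDH} computes the greatest length that the next error can have under the given constraints. This accounts for the form of all six values. Drift and adversarial errors align with the gradient step, so their lengths add. Zero-mean noise is orthogonal to it, so squared lengths add. The monotone part of a proximal correction can only shorten the error. The same reasoning applies to any further additive disturbance that is limited only in norm: by \eqref{eq:tri}, it adds its radius to $\sqrt{\hat U_{t+1}}$ in the deterministic programs, and no new matrix inequality has to be solved.

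\end{document}
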